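# The largest-fit heuristic for the rectangular strip packing problem: A constant approximation ratio and a dichotomy for selection rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-fit heuristic for strip packing puts the widest rectangle that fits on the lowest segment of a skyline. Imahori and Yagiura showed that its worst-case ratio for $n$ rectangles of fixed orientation is $\Theta(\log n/\log\log n)$. We ask which other selection rules share this defect. We prove that selecting the rectangle of *largest area* gives ratio at most $7/2$, with the same $O(n\log n)$ running time. When rectangles are put at the left end of the segment, the worst-case ratio of this rule is at least 3, and it tends to 3 as the rectangles become narrow relative to the strip. For the same placement strategy, we classify all rules that maximize $\text{height}\times\text{width}^{\theta}$. The ratio is bounded if $0<\theta\le 1$, and it is $\Theta(\log n/\log\log n)$ for every other fixed real $\theta$.

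*Keywords:* Cutting and packing; Rectangular strip packing; Best-fit heuristic; Skyline; Approximation ratio

## 1. Introduction

In the rectangular strip packing problem, rectangles must be arranged in a strip of fixed width using as little height as possible. Many practical algorithms for it descend from the best-fit heuristic of Burke et al. [3]. They maintain the upper contour of the packing, called the skyline, and put a rectangle on its lowest segment whenever one fits. They differ mainly in the rule that selects this rectangle.

The best-fit heuristic selects the widest one. Imahori and Yagiura [8] proved that, for fixed orientations, its worst-case ratio is $\Theta(\alpha)$ with $\alpha^\alpha=n$, that is, $\Theta(\log n/\log\log n)$. Their upper bound proof never uses the preference for wide rectangles, while their adverse instance depends on it. This raises a question: *is the unbounded ratio the price of always filling the lowest segment, or can another simple selection rule remove it?*

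We show that replacing "widest" by "largest in area" removes it. The resulting *largest-fit heuristic* has ratio at most $7/2$, whichever end of the segment is used. For narrow rectangles the bound approaches 3, which is tight for placement at the left end. As far as we know, this is the first constant guarantee for a fixed selection rule in the skyline scheme.

The area rule lies exactly on a threshold. Suppose that a rectangle of width $w$ and height $h$ has score $hw^\theta$, and that the fitting rectangle of highest score is put at the left end. We prove that the ratio is bounded if and only if $0<\theta\le1$. Thus both "tallest first" and the score $hw^{1.01}$ have the same worst-case order as the best-fit heuristic.

Section 2 states the problem and reviews earlier work. Section 3 describes the heuristics. Section 4 proves the constant bounds, Section 5 treats the remaining rules, and Section 6 concludes.

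## 2. Rectangular strip packing problem

### 2.1. Problem description

An instance consists of a strip of width $W$ and $n$ rectangles. Rectangle $i$ has size $(w_i,h_i)$ with $w_i\le W$, and area $a_i=w_ih_i$. The rectangles are to be placed in the strip, axis-parallel and without overlap, so that the height used is minimum. Orientations are fixed unless stated otherwise.

Let $A=\sum_i a_i$, let $w_{\max}$ and $h_{\max}$ be the largest width and height, and let $h_{\mathrm{OPT}}$ be the optimal height. Then

$$h_{\mathrm{OPT}}\ge\max\{A/W,\;h_{\max}\}.\tag{1}$$

### 2.2. Literature review

The next-fit decreasing height algorithm of Coffman et al. [4] uses height at most $2A/W+h_{\max}$. The bottom-left algorithm has ratio 3 when the rectangles are sorted by decreasing width [2], and at most $13/6$ with the instance-dependent order of Hougardy and Zondervan [7]. More elaborate algorithms attain 2 [10] and $5/3+\varepsilon$ [6]. Our constants do not improve on these. However, those guarantees do not transfer to skyline heuristics, which must use a low segment as soon as any remaining rectangle fits on it.

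Variants of the best-fit heuristic with other selection rules have been studied experimentally [1,9,11]. In particular, Verstichel et al. [11] combined it with additional orderings of the rectangles. Sorting by area is a familiar option in such work, so we claim no novelty for the rule itself. The closest theoretical work is [8], from which we take the observation behind Lemma 1(b) and the argument of Lemma 5.

In scheduling terms, a skyline heuristic is list scheduling of parallel jobs that need consecutive processors. If the processors need not be consecutive, every list gives ratio at most 2 [5]. The difficulty studied here therefore comes from fragmentation of the free space.

## 3. The largest-fit heuristic

The skyline is a sequence of horizontal segments, initially just the bottom of the strip. Adjacent segments of equal height are always merged. A *skyline heuristic* repeatedly takes the lowest segment, choosing the leftmost in case of a tie.

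- If some unplaced rectangle is no wider than the segment, a *selection rule* picks such a rectangle. It is put at the left or right end of the segment, and its top edge replaces the part that it covers.
- Otherwise the segment is raised to the height of its lower neighbor.

The choice of end is the *placement strategy*. The *left strategy* always takes the left end. Our upper bounds allow arbitrary choices, including the high and low strategies of [3].

For a real number $\theta$, the *$\theta$-fit heuristic* selects a fitting rectangle that maximizes the score $h_iw_i^\theta$, with ties broken arbitrarily. The largest-fit heuristic is the case $\theta=1$. Tallest first is $\theta=0$, and the best-fit heuristic is the limit $\theta\to\infty$. Practical rules often favor exact fits, so we also consider the *relaxed* $\theta$-fit heuristic, which may instead select any rectangle whose width equals that of the segment.

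The largest-fit heuristic can be implemented in $O(n\log n)$ time and $O(n)$ space. As shown in [8], there are $O(n)$ iterations, and a heap with a linked list maintains the skyline in $O(\log n)$ time per iteration. For the selection, store the rectangles in order of width at the leaves of a balanced tree, and record at each node the unplaced rectangle of largest area below it. A selection is then a prefix-maximum query followed by a deletion.

We write $H$ for the height of the computed placement and $y_i$ for the height of the bottom edge of rectangle $i$. A placed rectangle is *active* at height $t$ if $y_i\le t<y_i+h_i$. A *gap* at height $t$ is a maximal interval of $[0,W]$ not covered by active rectangles. Endpoints of horizontal intervals are ignored throughout.

**Lemma 1.** *Every skyline heuristic has the following properties.*

*(a) It visits height 0 and then the heights of top edges in increasing order. At each such height, as long as some gap can hold an unplaced rectangle, it applies the selection rule to the leftmost such gap.*

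*(b) In the final placement, at every height $t\in[0,H)$ some rectangle is active, and every gap is narrower than every rectangle $i$ with $y_i>t$.*

**Proof.** Let $t$ be the current lowest level. We verify the following invariant. Over an active rectangle, the skyline is its top edge. Each gap either is a segment at level $t$, or is too narrow for all unplaced rectangles and has been raised to the lowest top edge of an adjacent active rectangle.

Placing and raising preserve the invariant. When no segment remains at level $t$, the next level $t'$ is the lowest top edge of an active rectangle. The skyline is at level $t'$ exactly over the rectangles ending there and the gaps adjacent to them. These merge into new gaps, and all other gaps are unchanged. This proves (a), and hence the statement about gaps in (b). A height without an active rectangle would have a gap of width $W$, so no rectangle could lie above it. □

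## 4. Approximation ratio of the largest-fit heuristic

### 4.1. Upper bound

For $t\in[0,H)$, let $k(t)$ be the number of active rectangles, let $c(t)$ be their total width, and put $F(t)=W-c(t)$. Define

$$m(t)=\min\{w_i: y_i>t\},\qquad \nu(t)=\min\{w_i: y_i+h_i>t\},$$

with $m(t)=W$ if the first set is empty. The function $\nu$ is nondecreasing, $\nu(t)\le m(t)$, and $k(t)\nu(t)\le c(t)$. By Lemma 1, every gap at height $t$ has width at most $m(t)$.

There are at most $k(t)+1$ gaps at height $t$. Let $Z$ be the set of heights with exactly $k(t)+1$ gaps, and put

$$E=\int_Z\nu(t)\,dt.$$

The idea of the next lemma is as follows. A gap of width about $\nu(t)$ can be charged to an active rectangle. Much wider gaps persist only while narrow rectangles obstruct wider ones. If such a narrow rectangle is placed late, it was passed over every time the strip was subdivided at a larger scale. The rectangles preferred to it then pay for the waste that it causes.

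**Lemma 2.** *For $0<\theta\le1$, the relaxed $\theta$-fit heuristic with any placement strategy satisfies*

$$WH\le(1+1/\theta)A+Wh_{\max}+E.$$

**Proof.** *Step 1: Splitting the waste.* For each rectangle $i$, put

$$b_i=\int_{y_i}^{y_i+h_i}\nu(t)\,dt.$$

Then $b_i\le a_i$ and $\sum_i b_i=\int_0^Hk(t)\nu(t)\,dt$. At every height we have the identity

$$F=\frac{F}{m}\,\nu+F\nu\int_\nu^m\frac{ds}{s^2},$$

and $F/m$ is at most the number of gaps. For $x\in[0,W]$ and $s\in(0,W]$, define

$$T(x,s)=\{t\in[0,H): x\text{ lies in a gap at height }t,\ \ \nu(t)<s<m(t)\}$$

and $v(x,s)=\int_{T(x,s)}\nu(t)\,dt$. Integrating the identity over $t$ gives

$$WH-A\le\sum_i b_i+E+\int_0^W\!\!\int_0^W\frac{v(x,s)}{s^2}\,ds\,dx.\tag{2}$$

*Step 2: Cuts.* At each moment of the execution, the gaps and the horizontal projections of the active rectangles partition $[0,W]$ into *cells*. Moving to the next height can only merge cells. A placement divides one gap into at most two cells.

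Suppose that rectangle $q$ is placed on a gap of width $g$. We say that $q$ *cuts* $(x,s)$ if this gap contains $x$, if $g\ge s$, and if the cell containing $x$ just after the placement is narrower than $s$. Let $C_q$ be the set of pairs cut by $q$, and put

$$\varphi_q(s)=\max\{1,(s/w_q)^{1-\theta}\}.$$

For the largest-fit heuristic, $\varphi_q$ is identically 1.

If $q$ cuts $(x,s)$, then $q$ is not an exact fit, so it has maximum score. Any rectangle $r$ that is unplaced at that moment and has $w_r<s$ also fits. For such $r$,

$$a_r=h_rw_r^\theta\,w_r^{1-\theta}\le h_qw_q^\theta\,s^{1-\theta}\le a_q\varphi_q(s).\tag{3}$$

We claim that every $q$ satisfies

$$\iint_{C_q}\frac{a_q\varphi_q(s)-b_q}{s^2}\,ds\,dx\le\frac{a_q}{\theta}-b_q.\tag{4}$$

If $q$ is an exact fit, then $C_q$ is empty and the right side is nonnegative. Otherwise let $\rho=g-w_q>0$. The set $C_q$ consists of an interval of length $w_q$ times $(w_q,g]$, together with an interval of length $\rho$ times $(\rho,g]$. Hence

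$$\iint_{C_q}\frac{ds\,dx}{s^2}=\Bigl(1-\frac{w_q}{g}\Bigr)+\Bigl(1-\frac{\rho}{g}\Bigr)=1.$$

It remains to show that $I=\iint_{C_q}\varphi_q(s)s^{-2}\,ds\,dx\le1/\theta$. This integral does not depend on the unit of width, so assume $w_q=1$ and $g=1+\rho$. If $\rho\ge1$, then

$$I=\int_1^g\frac{ds}{s^{1+\theta}}+\rho\int_\rho^g\frac{ds}{s^{1+\theta}}=\frac{1+\rho^{1-\theta}-g^{1-\theta}}{\theta}\le\frac1\theta.$$

If $\rho<1$, then

$$I=\rho\int_\rho^1\frac{ds}{s^2}+g\int_1^g\frac{ds}{s^{1+\theta}}=1-\rho+\frac{g-g^{1-\theta}}{\theta}\le1-\rho+\frac\rho\theta\le\frac1\theta.$$

This proves (4).

*Step 3: One vertical line.* Fix $x$. If $x$ lies in no gap at any height in $[0,H)$, then $v(x,s)=0$, and we set $u(x,s)=0$. Otherwise let $\tau$ be the least height at which $x$ lies in a gap of the final placement. Put $J=[\tau,\tau+h_{\max})\cap[0,H)$ and

$$u(x,s)=\int_{\{t\in J:\ \nu(t)<s\}}\nu(t)\,dt.$$

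Exchanging the order of integration gives

$$\int_0^W\frac{u(x,s)}{s^2}\,ds=\int_J\Bigl(1-\frac{\nu(t)}{W}\Bigr)dt\le h_{\max}.\tag{5}$$

We show that, for every $s$,

$$v(x,s)\le u(x,s)+\sum_{q:\,(x,s)\in C_q}\bigl(a_q\varphi_q(s)-b_q\bigr).\tag{6}$$

All summands are nonnegative, so (6) holds if $T(x,s)\subseteq J$. Assume therefore that $T(x,s)$ contains a height $t^*\ge\tau+h_{\max}$.

Among the rectangles narrower than $s$, let $r$ be one with the highest top edge. For each $t\in T(x,s)$, the inequality $m(t)>s$ gives $y_r\le t$, and $\nu(t)<s$ gives $t<y_r+h_r$. Thus $r$ is active throughout $T(x,s)$, and

$$v(x,s)\le b_r\le a_r.$$

Since $r$ is active at $t^*$, we also have $y_r>\tau$. By Lemma 1(b), the gap containing $x$ at height $\tau$ is narrower than $w_r$, and hence narrower than $s$. The cell containing $x$ initially has width $W\ge s$, and it shrinks only through placements. So some rectangle $q$ with $y_q\le\tau$ cuts $(x,s)$. At that moment $r$ is unplaced, and (3) gives

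$$v(x,s)\le a_q\varphi_q(s).$$

Finally, $J$ has full length $h_{\max}$, and $\nu(t)\le\nu(t^*)<s$ on $J$. By the monotonicity of $\nu$,

$$b_q=\int_0^{h_q}\nu(y_q+z)\,dz\le\int_0^{h_{\max}}\nu(\tau+z)\,dz=u(x,s).$$

The last two displays imply (6).

*Step 4: Summation.* By (4), (5) and (6), the double integral in (2) is at most $Wh_{\max}+A/\theta-\sum_i b_i$. The two sums of the $b_i$ cancel, which proves the lemma. □

It remains to estimate $E$, the cost of having one more gap than active rectangles.

**Lemma 3.** *Every skyline heuristic satisfies $E\le A$ and $E\le w_{\max}H$. The relaxed largest-fit heuristic satisfies $E\le A/2$.*

**Proof.** The first two bounds follow from $\nu\le c$ and $\nu\le w_{\max}$.

For the third, let $Z_1=\{t\in Z:k(t)=1\}$. We have $\nu\le c$ on $Z_1$ and $2\nu\le c$ on $Z\setminus Z_1$. Hence $2E\le\int_Zc+\int_{Z_1}\nu$, and it suffices to prove

$$\int_{Z_1}\nu(t)\,dt\le\int_{[0,H)\setminus Z}c(t)\,dt.\tag{7}$$

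Divide $[0,H)$ into *slabs* at the heights that pass through the interior of no rectangle. If $q$ is the only active rectangle at some height, then by Lemma 1(a) it remains the only one up to its top edge, where the slab ends. So if a slab meets $Z_1$, a single rectangle $q$ is active throughout the intersection. This rectangle touches neither side of the strip, and the slab contributes at most $a_q$ to the left side of (7).

The first rectangle $p$ of this slab is placed on a gap of width $W$, so it touches a side of the strip. Therefore $p\ne q$, and $p$ is active at no height in $Z$. Also $w_p<W$, since otherwise $p$ would form a slab by itself. Thus $p$ has the largest area among all rectangles then unplaced, and $a_p\ge a_q$. Summing over the slabs gives (7). □

### 4.2. Tightness for narrow rectangles

**Lemma 4.** *For every integer $p\ge3$, there is an instance with $w_{\max}=W/(p-1)$ and $h_{\mathrm{OPT}}\le1+12/p$ on which the largest-fit heuristic with the left strategy has $H>3$.*

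**Proof.** Let $N=p^2-2p$, $W=Np+p^2=p^2(p-1)$ and $\gamma=(p+2)/p^2$. The instance has five types of rectangles, listed in order of decreasing area.

| Type | Number | Width | Height |
|---|---|---|---|
| 1 | $N$ | $p$ | distinct values in $(1+3/p,\,1+4/p)$, none an integer multiple of $\gamma$ |
| 2 | $3(p-1)$ | $p^2$ | $\gamma$ |
| 3 | $1$ | $p+1$ | $1$ |
| 4 | $N$ | $p-1$ | $2/p$ |
| 5 | $N$ | $1$ | $1$ |

The heuristic puts all Type 1 rectangles on the bottom of the strip. In the remaining width $p^2$, it starts a stack of Type 2 rectangles. Their total height is $3(p-1)\gamma\ge3$.

The Type 1 rectangles end one at a time, within a range of heights shorter than $1/p$. Each leaves a gap of width $p$, which receives a Type 4 rectangle and then a Type 5 rectangle. All these gaps are filled before any Type 4 rectangle ends.

The Type 5 rectangles extend above height 2. They separate the gaps left by the Type 4 rectangles from each other and from the stack. Hence, up to height 2, a gap wider than $p$ opens only on top of the stack, where Type 2 is preferred to Type 3. The Type 3 rectangle is therefore placed above height 2, and $H>3$.

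On the other hand, Types 1, 3 and 5 fit in one row, because $N+p+1\le p^2$. Type 4 fits in a second row, and Type 2 in three further rows. The total height is at most $1+4/p+2/p+3\gamma\le1+12/p$. □

Combining (1) with Lemmas 2–4 gives our first theorem.

**Theorem 1.** *With any placement strategy, the largest-fit heuristic and its relaxed version satisfy*

$$H\le\frac{5A}{2W}+h_{\max}\le\frac72\,h_{\mathrm{OPT}}.$$

*If $w_{\max}\le\varepsilon W$ with $0<\varepsilon<1$, they also satisfy*

$$H\le\frac{2A/W+h_{\max}}{1-\varepsilon}\le\frac{3}{1-\varepsilon}\,h_{\mathrm{OPT}}.$$

*For every such $\varepsilon$, the worst-case ratio of the largest-fit heuristic with the left strategy on these instances is at least 3.*

When rotations by $90^\circ$ are allowed, the best-fit heuristic has unbounded ratio even for four rectangles [8, Theorem 2]. In that setting, first give each rectangle the lowest orientation that fits in the strip, and then apply the largest-fit heuristic without further rotation. Inequality (1) holds for the optimum with rotations, so the guarantee $7/2$ remains valid.

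## 5. Approximation ratio of other selection rules

The upper bound of [8, Lemma 3] holds for every selection rule. We restate its argument in our notation.

**Lemma 5.** *Every skyline heuristic has ratio $O(\log n/\log\log n)$.*

**Proof.** Let $\beta\ge5$, and call a height $t$ *sparse* if $c(t)<W/\beta$. The other heights have total length at most $\beta A/W$.

At a sparse height, $2km\ge F>(\beta-1)k\nu$ and $F>W/2$. Hence $m>(\beta-1)\nu/2$ and $m>W/(4n)$. Moreover, $\nu(t')\ge m(t)$ whenever $t+h_{\max}\le t'<H$. Along an increasing sequence of sparse heights at least $h_{\max}$ apart, $m$ therefore grows by a factor of at least $(\beta-1)/2$ at each step. Since $m\le W$, the sparse heights are covered by at most

$$1+\frac{\log(4n)}{\log((\beta-1)/2)}$$

intervals of length $h_{\max}$. Take $\beta=5+\sqrt{\log n}$ and apply (1). □

We now show that this order is attained for every $\theta$ outside $(0,1]$. As in [8], the waste comes from successive sparse rows of increasingly wide rectangles. In our construction, a single initial profile forces all these rows, whatever the selection rule. The rule matters only in producing that profile.

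**Lemma 6.** *Fix $\theta\le0$ or $\theta>1$. For every integer $L\ge2$, there is an instance with $\log n=O(L\log L)$ and $h_{\mathrm{OPT}}\le7$ on which the $\theta$-fit heuristic with the left strategy has $H>L$. The implied constant depends only on $\theta$.*

**Proof.** Put $K=6L+1$ and $d_j=K^j$. Define $s_1=3$ and $s_{j+1}=2d_j-s_j$. By induction,

$$0<s_j<d_j<s_{j+1}<2d_j,\qquad\text{and hence}\qquad s_j\le3d_j/K.$$

Let $R$ be a multiple of $K^L$, specified below, and put $\eta=1/R$ and $\delta=\eta/(L+1)$.

Call the rightmost part of the strip, of width $R$, the *field*. For each $j=1,\dots,L$, divide the field into *$j$-blocks* of width $d_j$. Since $K$ is odd, the center of a $(j+1)$-block is also the center of its middle $j$-block. The *rank* of the center of a 1-block is the largest $j\le L$ for which it is the center of a $j$-block.

Number the unit columns of the field $1,\dots,R$ from right to left. If column $i$ is one of the three middle columns of a 1-block, let $\lambda_i$ be the rank of the center of that block. Otherwise let $\lambda_i=0$. The instance contains the following rectangles.

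- For $i=1,\dots,R$, *tooth* $i$ has size $(1,\;2-(i-1)\eta-\lambda_i\delta)$. Since $L\delta<\eta$, these heights strictly decrease with $i$ and lie in $(1,2]$.
- For $j=1,\dots,L$, there are $R/d_j$ *$j$-spikes* of size $(s_j,1)$.

We add further rectangles so that tooth $i$ is placed in column $i$ with its top edge at $Y-\lambda_i\delta$, for a constant $Y\ge2$, before any spike is placed.

*Case $\theta\le0$.* Let $W=R=K^L$. For $i=1,\dots,R$, add *post* $i$ of size $(1,\,3+(i-1)\eta)$. Posts have score at least 3, teeth at most 2, and spikes at most 1. So the posts fill the bottom of the strip, with post $i$ in column $i$.

The posts end one at a time, below height 4. When post $i$ ends, its gap has width 1 and receives the tallest remaining tooth, which is tooth $i$. This gives the required profile with $Y=5$.

*Case $\theta>1$.* Let $R=K^M$ with $M=\lceil(L+1)\theta/(\theta-1)\rceil$. Put $B=R/K$ and $W=R+B$, and note that $B>d_L$. Add *plates* of sizes $(W-i,\eta)$ for $i=1,\dots,R$, and $(L+2)R$ further plates of size $(B,\eta)$. Every plate has score at least

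$$\eta B^\theta=R^{\theta-1}K^{-\theta}\ge K^{L\theta},$$

which exceeds the score of every tooth and spike.

At height $(i-1)\eta$, for $i=1,\dots,R$, the only gap is $[0,W-i+1]$. It receives the widest remaining plate, of width $W-i$. The remainder is column $i$, which receives tooth $i$. This gives the required profile with $Y=2$.

From height 1 on, the remaining plates are stacked over $[0,B]$, and there are enough of them to reach height $L+3$. Whenever one ends, the next has the highest score and is put at the left side of the strip. The gaps inside the field considered below are all narrower than $B$, so no plate enters them. The stack therefore acts as the left wall of the field during the rest of the argument.

*The forced rows.* We claim that, in both cases, every center of rank $\lambda\ge j$ receives a $j$-spike centered on it at height

$$Y+j-1-\lambda\delta.\tag{8}$$

For $j=1$, the three teeth around a center of rank $\lambda$ end at $Y-\lambda\delta$, while their neighbors continue to $Y$. The gap has width 3. Only a 1-spike fits, and it fills the gap exactly. All 1-spikes are used in this way before the remaining teeth end.

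Suppose that the claim holds up to some $j<L$. At height $Y+(j-1)(1-\delta)$, all $j$-spikes have been placed, and they are the only active rectangles in the field. The gaps have width at most $d_j-s_j<s_{j+1}$, so nothing fits in them.

A $j$-spike on a center of rank $\lambda>j$ ends at $Y+j-\lambda\delta$. Its two neighbors stand on centers of rank exactly $j$, and they continue to $Y+j-j\delta$. The gap that opens has width $2d_j-s_j=s_{j+1}$. Only a $(j+1)$-spike fits, and it fills the gap exactly. All $(j+1)$-spikes are used in this way before the other $j$-spikes end. This proves (8), and so $H\ge Y+L-L\delta>L$.

*The optimum and the size.* The teeth fit in one row of height 2. The spikes have total width at most $3LR/K<R$, so they fit in one row of height 1. If $\theta\le0$, the posts fit in one row of height 4. If $\theta>1$, the first $R$ plates form one stack of height 1. The other plates form $L+2$ stacks of height 1, which fit side by side because $(L+2)B\le R$. In both cases $h_{\mathrm{OPT}}\le7$.

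Finally, $n\le(L+5)R$ and $\log R=O(L\log L)$. □

Lemmas 2, 3, 5 and 6 give the classification.

**Theorem 2.** *Fix a real number $\theta$, and consider rectangles of fixed orientation.*

*(a) If $0<\theta\le1$, the $\theta$-fit heuristic with any placement strategy satisfies*

$$H\le(2+1/\theta)A/W+h_{\max}\le(3+1/\theta)\,h_{\mathrm{OPT}}.$$

*(b) If $\theta\le0$ or $\theta>1$, its worst-case ratio with the left strategy, over instances with at most $n$ rectangles, is $\Theta(\log n/\log\log n)$.*

Selection by largest perimeter, with the left strategy, also has ratio $\Theta(\log n/\log\log n)$. Indeed, the adverse instances of [8, Lemma 2] have integer widths. After all heights are scaled by a common factor to be less than 1, the perimeter order coincides with the best-fit order.

## 6. Conclusions

The unbounded ratio of the best-fit heuristic is not forced by the skyline scheme. Selecting by area lowers the ratio to at most $7/2$ within the same time bound, and the guarantee survives any preference for exact fits. With the left strategy, area is the only one of the four usual sorting keys (width, height, perimeter and area) whose ratio is bounded. Among the scores $hw^\theta$, it also gives width the greatest weight compatible with a bounded ratio.

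We have determined the worst-case ratio of the largest-fit heuristic exactly only for the left strategy in the limit of narrow rectangles, where it is 3. For arbitrary widths it lies between 3 and $7/2$, and the difference comes entirely from the term $E$ in Lemma 2. Our results concern the worst case, and we make no claim about performance on benchmark instances.
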